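# Spectra of Bounded Order Determine Graphs of Bounded Genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalues are a weak invariant of sparse graphs: almost every tree shares its spectrum with another tree. Spectral graph neural networks (GNNs) compensate by iterated refinement, or by passing to matrices indexed by tuples of vertices. Gai et al. (2025) measured the first remedy by homomorphism counts and gave an upper bound for the second. We show that matrices on tuples give a complete invariant on every fixed surface, with no refinement at all. Every graph of Euler genus $g$ is determined, among all graphs, by its homomorphism counts from graphs of *pathwidth* $O(g+1)$. Hence it is determined by the eigenvalues of a single block matrix indexed by $O(g+1)$-tuples. The linear dependence on $g$ is optimal. For planar graphs on $n$ vertices, the previous bound on the pathwidth was $O(\log n)$. Unlike its Weisfeiler–Leman counterpart, the theorem does not extend to excluded minors: forbidding only one of $K_5$ and $K_{3,3}$ forces pathwidth $\Omega(\log n)$.

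## 1 Introduction

Which graphs are determined by their spectra is one of the oldest questions of spectral graph theory. For sparse graphs the classical answer is negative. Schwenk (1973) proved that almost every tree has a cospectral mate.

The question has returned in graph learning, where spectral features are a standard way to strengthen GNNs. One approach uses eigenspace projections as pair features and refines vertex colors repeatedly (Fürer, 2010; Arvind et al., 2024; Zhang et al., 2024). Gai et al. (2025) characterized $d$ such iterations by homomorphism counts from parallel trees of depth $d$, and showed that no fixed depth suffices in general. Another approach takes eigenvalues of matrices indexed by $k$-tuples, such as symmetric powers (Audenaert et al., 2007). The main general results about it are upper bounds, in terms of Weisfeiler–Leman (WL) tests (Barghi & Ponomarenko, 2009; Alzaga et al., 2010) or Local $2k$-GNNs (Gai et al., 2025).

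These bounds show that no fixed order determines all graphs. They leave open whether a fixed order determines the planar and low-genus graphs that model molecules, road networks and meshes. The WL test does identify such graphs in bounded dimension (Grohe, 1998; 2000), but it uses an unbounded number of nonlinear refinement rounds. Can a single computation of eigenvalues replace all of them?

**Current work.** We show that it can. As in Gai et al. (2025), we translate spectra into homomorphism counts. Spectra of bounded order correspond to patterns of bounded pathwidth, whereas WL tests correspond to the much larger classes of bounded treewidth. Our results are as follows.

- **Completeness on surfaces.** Patterns of pathwidth $O(g+1)$, and hence spectra of order $O(g+1)$, identify every graph of Euler genus $g$ (Theorem 3.1). This is optimal up to a constant factor.
- **Failure for excluded minors.** Planar graphs exclude both $K_5$ and $K_{3,3}$. If only one is excluded, order $\Omega(\log n)$ is necessary (Theorem 3.2).
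- **Order versus depth.** Spectral invariant GNNs on vertices need $\Omega(\log n)$ iterations even on trees (Proposition 3.7). Spectra of constant order need none on any planar graph.

## 2 Preliminaries

**Notations.** Graphs are finite and simple. We write $N(U)$ for the set of vertices outside $U$ with a neighbor in $U$. The *atomic type* $\mathsf{atp}(\boldsymbol u)$ of a tuple records its equalities and adjacencies. The *Euler genus* $\mathsf{eg}(G)$ is the least Euler genus of a closed surface in which $G$ embeds, so planar graphs have $\mathsf{eg}=0$. A graph has *pathwidth* at most $k$ if it has a tree decomposition along a path with bags of size at most $k+1$.

### 2.1 Higher-order spectra

**Definition 2.1.** A *weighting of order $k$ with $m$ channels* assigns a matrix $W_\theta\in\mathbb R^{m\times m}$ to each atomic type $\theta$ of $2k$-tuples, with $W_{\mathsf{atp}(\boldsymbol v,\boldsymbol u)}=W_{\mathsf{atp}(\boldsymbol u,\boldsymbol v)}^\top$. For every graph $G$ it defines a symmetric block matrix
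$$M_W(G)=\big(W_{\mathsf{atp}(\boldsymbol u,\boldsymbol v)}\big)_{\boldsymbol u,\boldsymbol v\in V_G^k}.$$
Graphs $G,H$ are *$k$-cospectral* if $M_W(G)$ and $M_W(H)$ have the same spectrum for every $W$ of order $k$.

Each block depends only on the subgraph induced by at most $2k$ vertices. The adjacency matrix has $k=m=1$. The $k$-th symmetric power is an example with $m=1$, up to additional zero eigenvalues.

### 2.2 Homomorphism counts

Let $\hom(F,G)$ be the number of homomorphisms from $F$ to $G$. Write $G\equiv_k H$ if $\hom(F,G)=\hom(F,H)$ for every $F$ of pathwidth at most $k$. The following translation uses the standard link between pathwidth and matrix products (Grohe, Rattan & Seppelt, 2022). Appendix C gives a proof.

**Proposition 2.2.**

1. If $G\equiv_{3k-1}H$, then $G$ and $H$ are $k$-cospectral.
2. If $G$ and $H$ are $k$-cospectral, then $G\equiv_{k-1}H$.
3. For all $n,k$ there is an integer weighting $W$ of order $k$, with $2n^{2k}+1$ channels and entries of $O(n^2+k\log n)$ bits, such that any two $n$-vertex graphs with cospectral matrices $M_W$ are $k$-cospectral.

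## 3 Identifying Graphs by Higher-Order Spectra

### 3.1 Main results

**Theorem 3.1.** There is an absolute constant $c$ with the following property. Let $G$ have Euler genus at most $g$, let $k=401g+c$, and let $H$ be any graph. Then
$$G\equiv_k H\quad\Longrightarrow\quad G\cong H.$$
In particular, every graph that is $(k+1)$-cospectral with $G$ is isomorphic to $G$.

We have not optimized the constants. The next theorem shows that a surface cannot be replaced by an excluded minor.

**Theorem 3.2.** For every $d\ge1$, each of the following classes contains non-isomorphic graphs $G,H$ with $O(10^d)$ vertices and $G\equiv_{d-1}H$:

- the graphs with no $K_{3,3}$ minor;
- the graphs of treewidth at most $3$, which have no $K_5$ minor.

Hence spectra need order $\Omega(\log n)$ to identify the $n$-vertex graphs of either class.

The proofs are in Appendices B and D.

### 3.2 Implications

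#### 3.2.1 A complete spectral invariant

Combining Theorem 3.1 with Proposition 2.2 gives the following.

**Corollary 3.3.** For all $g,n$ there is a weighting $W$ of order $O(g+1)$, with $n^{O(g+1)}$ channels, such that the spectrum of $M_W(G)$ identifies every $n$-vertex graph $G$ of Euler genus at most $g$.

**Remark 3.4.** The order is independent of $n$, but the weighting is not. We do not claim that symmetric powers themselves suffice.

**Corollary 3.5.** The least order whose spectra identify all graphs of Euler genus at most $g$ is $\Theta(g+1)$.

*Proof.* Cai, Fürer & Immerman (1992) give non-isomorphic graphs with $O(m)$ edges, hence Euler genus $O(m)$, that the $m$-dimensional WL test does not distinguish. By Dvořák (2010), their homomorphism counts agree for all patterns of treewidth at most $m$. Proposition 2.2(1) gives the lower bound, and Theorem 3.1 gives the upper bound. ∎

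#### 3.2.2 Comparison with WL tests

In terms of homomorphism counts, treewidth $4g+3$ was known to suffice for Euler genus $g$ (Grohe & Kiefer, 2019), and treewidth $2$ for planar graphs (García et al., 2026). Neither result bounds the pathwidth, since trees already have unbounded pathwidth. The best previous pathwidth bound we know for planar graphs is $O(\log n)$, which follows from Grohe & Kiefer (2021) and Grohe (2020). Our proof uses none of these results, so it also gives a short new proof that the WL dimension is $O(g+1)$.

**Remark 3.6.** WL tests correspond to Sherali–Adams relaxations of isomorphism. Dell, Grohe & Rattan (2018) showed that a real solution of the level-$(k+1)$ equations, with nonnegativity dropped, implies $G\equiv_kH$. On a fixed surface, a constant level of these linear equations therefore decides isomorphism without any inequalities.

#### 3.2.3 Comparison with spectral invariant GNNs

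The spectral invariant GNN of Gai et al. (2025) is color refinement in which each pair $(u,v)$ carries the adjacency eigenvalues and the $(u,v)$ entries of their eigenspace projections.

**Proposition 3.7.** For every $d$ there are non-isomorphic trees with $O(4^d)$ vertices that this GNN does not distinguish in $d$ iterations.

The proof is in Appendix E.

### 3.3 Proof sketch

A product of matrices indexed by $k$-tuples describes a walker with $k$ pebbles. The product may be arbitrarily long, but the walker cannot keep a stack. The obvious recursion over a decomposition of $G$ leaves pebbles behind at every level. We instead let the walker descend with all its pebbles and recover its position when it returns.

The first ingredient is a coordinate system on each 3-connected piece. After deleting and naming $O(g)$ vertices, harmonic functions give an address to every vertex of every nonplanar piece. In a planar piece, four pebbles do the same.

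The second ingredient handles the return from a child, when the walker knows its position only up to the stabilizer of that child. In a planar piece, the symmetries fixing the parent form a subgroup of $O(2)$. Unless all of them fix the child, the ambiguity is at most one reflection. The walker then explores a colored cycle while repeatedly forgetting its direction, and such walks still determine the cycle. In nonplanar pieces the lost information can be essential, and iterating this loss proves Theorem 3.2.

## 4 Conclusion

Eigenvalues of bounded order identify all graphs on a fixed surface, and the required order is linear in the genus. The same statement fails already for treewidth three. It remains to determine the least order for planar graphs, and whether one channel suffices.

## References

- Alzaga, Iglesias, Pignol. Spectra of symmetric powers of graphs and the Weisfeiler–Lehman refinements. *JCTB*, 2010.
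- Arvind, Fuhlbrück, Köbler, Verbitsky. On a hierarchy of spectral invariants for graphs. *STACS*, 2024.
- Audenaert, Godsil, Royle, Rudolph. Symmetric squares of graphs. *JCTB*, 2007.
- Barghi, Ponomarenko. Non-isomorphic graphs with cospectral symmetric powers. *Electron. J. Combin.*, 2009.
- Cai, Fürer, Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Datta, Limaye, Nimbhorkar, Thierauf, Wagner. Planar graph isomorphism is in log-space. *CCC*, 2009.
- Dell, Grohe, Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- Elberfeld, Kawarabayashi. Embedding and canonizing graphs of bounded genus in logspace. *STOC*, 2014.
- Etessami, Immerman. Tree canonization and transitive closure. *Inform. Comput.*, 2000.
- Fürer. On the power of combinatorial and spectral invariants. *Linear Algebra Appl.*, 2010.
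- Gai, Du, Zhang, Maron, Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.
- García, Montealegre, Ríos-Wilson, Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.
- Grohe. Fixed-point logics on planar graphs. *LICS*, 1998.
- Grohe. Isomorphism testing for embeddable graphs through definability. *STOC*, 2000.
- Grohe. *Descriptive Complexity, Canonisation, and Definable Graph Structure Theory*. Cambridge, 2017.
- Grohe. Counting bounded tree depth homomorphisms. *LICS*, 2020.
- Grohe, Kiefer. A linear upper bound on the Weisfeiler–Leman dimension of graphs of bounded genus. *ICALP*, 2019.
- Grohe, Kiefer. Logarithmic Weisfeiler–Leman identifies all planar graphs. *ICALP*, 2021.
- Grohe, Rattan, Seppelt. Homomorphism tensors and linear equations. *ICALP*, 2022.
- Howard. Detecting defects in periodic scenery by random walks on $\mathbb Z$. *Random Struct. Algorithms*, 1996.
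- Karpov. The tree of decomposition of a biconnected graph. *J. Math. Sci.*, 2015.
- Kiefer, Ponomarenko, Schweitzer. The Weisfeiler–Leman dimension of planar graphs is at most 3. *JACM*, 2019.
- Lindell. A logspace algorithm for tree canonization. *STOC*, 1992.
- Mani. Automorphismen von polyedrischen Graphen. *Math. Ann.*, 1971.
- Rattan, Seppelt. Weisfeiler–Leman and graph spectra. *SODA*, 2023.
- Schwenk. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, 1973.
- Tutte. How to draw a graph. *Proc. London Math. Soc.*, 1963.
- Tutte. *Connectivity in Graphs*. Toronto, 1966.
- Zhang, Zhao, Maron. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024.

# Appendix

## A Additional Related Work

**Spectra and logic.** Rattan & Seppelt (2023) characterize WL tests by spectra of richer matrices, whose entries are not restricted to atomic types. Bounded WL dimension holds for every class with an excluded minor (Grohe, 2017), in contrast with Theorem 3.2. Etessami & Immerman (2000) showed that transitive closure logic with counting cannot express tree isomorphism. The trees in Appendix E are in the spirit of that lower bound, and the gadgets in Appendix D are in the spirit of Cai, Fürer & Immerman (1992).

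**Techniques.** Recursion without a stack underlies logspace isomorphism algorithms (Lindell, 1992; Datta et al., 2009; Elberfeld & Kawarabayashi, 2014). Those algorithms use the order of the input vertices, which homomorphism counts cannot access. Harmonic coordinates come from Tutte (1963) and were applied to the WL test by Kiefer, Ponomarenko & Schweitzer (2019). Lemma B.4 extends the familiar $K_{3,3}$ argument from proofs of Tutte's theorem. Lemma B.9 is an elementary form of periodic scenery reconstruction (see Howard, 1996).

## B Proof of Theorem 3.1

### B.1 Preparation: queries of bounded width

Since $\hom(K_1,\cdot)$ counts vertices, we fix $n$ and consider only graphs on $[n]$. A *query* assigns a real number to each such graph and each assignment of vertices to a list of variables.

A *pattern* is a graph $F$ with a map, not necessarily injective, from the variables to $V_F$. It defines the query that counts homomorphisms extending the assignment. The pattern has *width* at most $w$ if its unlabelled vertices induce a graph with a path decomposition into bags of size at most $w$. A query has width at most $w$ if it is a linear combination of such patterns.

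**Lemma B.1.**

1. Equality and adjacency have width $0$. Any function of any number of queries of width at most $w$ has width at most $w$.
2. Summing over one variable increases the width by at most $1$.
3. Let $M_1,\dots,M_m$ be queries of width at most $w$ in variables $(\boldsymbol z,\boldsymbol x,\boldsymbol y)$, viewed as matrices indexed by $r$-tuples $\boldsymbol x,\boldsymbol y$. Then $M_1\cdots M_m$ has width at most $w+2r$, for every $m$.

*Proof.* (1) Multiplying patterns glues them along their labels, and their unlabelled parts stay disjoint and nonadjacent. Repeated edges can be dropped, and a loop gives the zero query. So queries of width at most $w$ form an algebra containing the constants. Their domain is finite, so every function of them is a polynomial in them.

(2) Add the newly unlabelled vertex, if there is one, to every bag.

(3) Expand the product into patterns. Concatenate their path decompositions, adding the row and column tuples of the $j$-th factor to all its bags. A vertex that is unlabelled in the product and occurs in two of these tuples occurs in all tuples between them. Deleting the labelled vertices therefore gives the required decomposition. ∎

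Call a family of queries *tame* if its widths are bounded by an absolute constant, independent of $n$, $g$ and the number of variables. By Lemma B.1, the following operations preserve tameness when nested a bounded number of times:

- applying arbitrary functions;
- counting or quantifying over boundedly many variables;
- computing reachability and distances in a graph on tuples of bounded length, since these are functions of its adjacency powers;
- inverting an invertible matrix indexed by vertices.

For the last item, only finitely many matrices occur for our fixed $n$. The product of their characteristic polynomials has nonzero constant term, so a single polynomial inverts them all.

### B.2 Step 1: Decomposing the graph

Let $C$ be connected. A *hinge* is a 2-cut $\{a,b\}$ of a 2-connected block such that no two other vertices separate $a$ from $b$. A *part* is a maximal set of vertices of a 2-connected block, no two of which are separated by a hinge. Its *torso* is its induced subgraph with an edge added on each hinge it contains.

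We use Tutte's decomposition theorem (Tutte, 1966; see Karpov, 2015, for this formulation): *every torso is a cycle or is 3-connected, and the parts and hinges of a 2-connected block, joined by inclusion, form a tree decomposition of that block in which every hinge has at least two neighbors.*

We combine these trees into a tree decomposition $\mathcal T$ of $C$, identifying nodes with their bags.

1. Add each edge that is not a hinge as a node. Join it to the unique part containing it, unless it is a bridge.
2. Add a node $\{v\}$ for each vertex $v$. For each block containing $v$, the nodes of that block containing $v$ form a subtree. Join $\{v\}$ to its center.

The center is a single node, because pairs and parts alternate in this subtree and all its leaves are pairs. Adjacent nodes of $\mathcal T$ share one or two vertices. If they share $a$ and $b$, then both sides of the corresponding separation contain an $a$–$b$ path.

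Code a node $t$ by any triple of its vertices with $\min(3,|t|)$ distinct entries. Two parts share at most two vertices, so a code determines its node. The construction uses boundedly many quantifiers, reachability tests and distances. Thus membership in a node, torso adjacency, and adjacency in $\mathcal T$ are tame. Once a root is given, so are parents and heights.

We next control the genus of the torsos. Recall that Euler genus is minor-monotone. It is also subadditive when two graphs are glued along a clique of size at most two, by taking a connected sum of surfaces.

**Lemma B.2.** If $C[O]$ is connected, then $\mathsf{eg}(C)\ge\mathsf{eg}(C[O])+\mathsf{eg}(C/O)$ for any graph $C$. In particular, Euler genus is additive over components.

*Proof.* Take an optimal embedding and cut along the boundary of a regular neighborhood of $C[O]$. This neighborhood has Euler genus $g_0\ge\mathsf{eg}(C[O])$. Let the other pieces have Euler genera $g_j$ and $b_j$ boundary circles. Comparing Euler characteristics gives
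$$\mathsf{eg}(C)=g_0+\sum_j(g_j+2b_j-2).$$
In piece $j$, shrink each boundary circle to a point and merge these points using $b_j-1$ handles. The graph $C/O$ is obtained by gluing the resulting graphs at one vertex. ∎

Call $C$ *robust* if $\mathsf{eg}(C-X)\ge\mathsf{eg}(C)-|X|/12$ for all $X\subseteq V_C$.

**Lemma B.3.** If $\mathsf{eg}(G)\le g$, there is $Y\subseteq V_G$ such that all torsos $T$ of $G-Y$ are robust and $|Y|+12\sum_T\mathsf{eg}(T)\le12g$.

*Proof.* Choose $Y$ minimizing $|Y|+12\,\mathsf{eg}(G-Y)$. The minimum is at most $12g$, and $G-Y$ is robust.

Consider a separation $(C_1,C_2)$ of a robust graph $C$, with separator $A$ of size at most two. If $|A|=2$, assume that both sides contain a path between its vertices. Let $C_i^+$ be $C_i$ with $A$ made a clique. Robustness and integrality give
$$\mathsf{eg}(C)=\mathsf{eg}(C_1-A)+\mathsf{eg}(C_2-A).$$
Contracting the components of $C_2-A$ leaves a graph with a $C_1^+$ minor. By Lemma B.2, $\mathsf{eg}(C)\ge\mathsf{eg}(C_1^+)+\mathsf{eg}(C_2-A)$. Hence $\mathsf{eg}(C_1^+)=\mathsf{eg}(C_1-A)$, and by symmetry
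$$\mathsf{eg}(C)=\mathsf{eg}(C_1^+)+\mathsf{eg}(C_2^+).$$
For $X\subseteq V_{C_1}$, subadditivity gives $\mathsf{eg}(C-X)\le\mathsf{eg}(C_1^+-X)+\mathsf{eg}(C_2^+)$. So $C_1^+$ is robust, and likewise $C_2^+$.

Apply this to split $G-Y$ into components, and then along every edge of their trees $\mathcal T$. The path condition persists, because an added edge replaces any path through the removed side. ∎

### B.3 Step 2: Harmonic coordinates on surfaces

Let $T$ be connected with Laplacian $L$, and let $\emptyset\ne S\subseteq V_T$. For $s\in S$, let $h_s$ equal $1$ at $s$, vanish on $S\setminus\{s\}$, and satisfy $Lh_s=0$ outside $S$. The *$S$-coordinates* of $x$ are $(h_s(x))_{s\in S}$.

An *$S$-dipole* is a function $\varphi$ that vanishes on $S$ and satisfies $L\varphi=\delta_u-\delta_v$ for distinct *poles* $u,v\notin S$.

If $u,v\notin S$ have equal $S$-coordinates, they are the poles of an $S$-dipole. Indeed, solve $L\varphi=\delta_u-\delta_v$ outside $S$ with $\varphi|_S=0$. For $s\in S$ we then have
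$$0=\langle Lh_s,\varphi\rangle=\langle h_s,L\varphi\rangle=h_s(u)-h_s(v)+(L\varphi)(s),$$
so the equation holds on $S$ too.

For a dipole $\varphi$, let $I_\varphi$ be the set of zeros all of whose neighbors are zeros. Put
$$X_\varphi=N(I_\varphi),\qquad R_\varphi=V_T\setminus(I_\varphi\cup X_\varphi),\qquad g_\varphi=\mathsf{eg}(T)-\mathsf{eg}(T[I_\varphi]).$$

**Lemma B.4.** Let $T$ be 3-connected and let $\varphi$ be an $S$-dipole. Then $|X_\varphi|\le6g_\varphi$. Moreover, at most $14g_\varphi$ zeros in $R_\varphi$ have three or more zero neighbors.

*Proof.* Let $P^+=\{\varphi>0\}$ and $P^-=\{\varphi<0\}$. If $\varphi\ge0$, every zero other than $v$ has only zero neighbors. Since $T-v$ is connected and contains $S$, this forces $\varphi=0$, which is impossible. So $P^-$ is nonempty, and symmetrically so is $P^+$.

The sum of $L\varphi$ over a component of $P^+$ is positive, so that component contains $u$. Thus $P^+$ is connected, and likewise $P^-$ is connected and contains $v$. At every zero we have $L\varphi=0$. Hence each vertex of $B=\{\varphi=0\}\setminus I_\varphi$ has neighbors in both $P^+$ and $P^-$.

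Contract $P^+$, $P^-$ and each component of $I_\varphi$. By Lemma B.2 the result has Euler genus at most $g_\varphi$. Take $B'\subseteq B$ and $r\ge1$ vertices outside $B'\cup\{P^+,P^-\}$, having $d_1,\dots,d_r$ neighbors in $B'$. Euler's bound for bipartite graphs gives $2|B'|+\sum_i d_i\le2(|B'|+2+r)-4+2g_\varphi$, that is,
$$\sum_i(d_i-2)\le2g_\varphi.\tag{1}$$

Each component of $I_\varphi$ has at least three neighbors, all in $B$. Applying (1) to these components gives $|X_\varphi|\le\sum_i d_i\le3\sum_i(d_i-2)\le6g_\varphi$.

Now suppose $14g_\varphi+1$ zeros in $R_\varphi$ each have three chosen zero neighbors. All these vertices lie in $B$. A digraph of out-degree at most three is 7-colorable, so we can select $2g_\varphi+1$ of the zeros, none a chosen neighbor of another. Taking $B'$ to be their chosen neighbors contradicts (1). ∎

**Lemma B.5.** Let $T$ be 3-connected.

1. If $T$ is planar and $S$ consists of a vertex and three of its neighbors, all vertices have distinct $S$-coordinates.
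2. If $T$ is robust and $g_T=\mathsf{eg}(T)\ge1$, there is a nonempty $S$ such that vertices in the same component of $T-S$ have distinct $S$-coordinates. Moreover, $|S|$ plus the number of these components is at most $401g_T$.

*Proof.* (1) A dipole would have $g_\varphi=0$, hence $I_\varphi=\emptyset$ and $R_\varphi=V_T$. The central vertex of $S$ then contradicts Lemma B.4. Also, $h_s(x)<1$ for $x\ne s$, since $T-s$ is connected.

(2) Call an $S$-dipole *bad* if its poles lie in one component of $T-S$. A bad dipole for a larger set is also bad for $S$. Start with a single vertex. While bad dipoles exist, choose one, $\varphi$, with $|I_\varphi|$ maximum. Enlarge $S$ to $S'$ by adding:

- all of $X_\varphi$;
- any $\min(|R_\varphi|,14g_\varphi+1)$ vertices of $R_\varphi$, each with three neighbors.

We claim that no bad $S'$-dipole $\psi$ has a pole in $R_\varphi$. Otherwise both poles lie there, because $X_\varphi\subseteq S'$. By the maximum principle, $\psi$ vanishes on $I_\varphi\cup X_\varphi$. Thus $I_\psi\supseteq I_\varphi$, and equality holds by the choice of $\varphi$. So $R_\psi=R_\varphi$ and $g_\psi=g_\varphi$. Either the poles of $\psi$ belong to $S'$, or the added vertices contradict Lemma B.4. This proves the claim.

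Every later bad dipole $\psi$ is therefore harmonic on $R_\varphi$ and zero on its boundary. It vanishes on $R_\varphi$, and $R_\varphi\subseteq I_\psi$. The regions $R_\varphi$ chosen in the process are consequently disjoint, so the process terminates.

Robustness gives
$$\mathsf{eg}(T[I_\varphi])+\mathsf{eg}(T[R_\varphi])\ge g_T-|X_\varphi|/12\ge g_T-g_\varphi/2.$$
Hence $g_\varphi\le2\,\mathsf{eg}(T[R_\varphi])$, and disjointness yields $\sum_\varphi g_\varphi\le2g_T$. Also $g_\varphi\ge1$, since $g_\varphi=0$ would imply $I_\varphi=\emptyset$ and $g_T=0$.

Each step adds at most $6g_\varphi+4(14g_\varphi+1)\le66g_\varphi$ vertices, so $|S|\le133g_T$. If $T-S$ has $q\ge2$ components, each has at least three neighbors in $S$. Euler's bound gives $3q\le2(q+|S|)+2g_T$, so $q\le268g_T$. ∎

### B.4 Step 3: Frames and observables

Fix $G$ as in Theorem 3.1. Form a tuple $\boldsymbol z_G$ that first lists the set $Y$ of Lemma B.3. For each nonplanar torso $T$ of $G-Y$, append the set $S$ of Lemma B.5(2) and one vertex from each component of $T-S$. The tuple has length at most $401g$.

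An *instance* is a triple $(H,\boldsymbol z,r)$. Here $H$ is a graph on $[n]$, the tuple $\boldsymbol z$ has the same length as $\boldsymbol z_G$, and $r$ is not among its first $|Y|$ entries. We call the entries of $\boldsymbol z$ *named*.

Given an instance, delete the first $|Y|$ named vertices and take the component of $r$. Color each vertex $x$ by $\mathsf{atp}_H(\boldsymbol z,x)$, and root the tree $\mathcal T$ of this component at $\{r\}$. Let $\sigma(t)$ be the intersection of a node $t$ with its parent, and put $\sigma(\{r\})=\{r\}$.

The *shape* of $t$ consists of its vertices, their colors, the edges of $H$ among them, the torso edges, and the subset $\sigma(t)$. A shape is *admissible* in the following cases:

- **Small:** it has at most two vertices.
- **Planar:** it is a part with planar torso.
- **Pinned:** it is a part with nonplanar torso $T$ that has a nonempty set $S$ of named vertices with two properties. Every component of $T-S$ contains a named vertex, and vertices in one component have distinct $S$-coordinates.

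An instance is *good* if all its shapes are admissible. Every instance $(G,\boldsymbol z_G,r)$ is good.

Fix a representative $\Sigma$ of each admissible shape. A *frame* of $t$ is an isomorphism $\lambda$ from its representative to its shape. The group $\Gamma=\operatorname{Aut}(\Sigma)$ acts freely and transitively on the frames of $t$ by $\lambda\mapsto\lambda\gamma$. A *port* of $t$ is a pair $(t,p)$, where $p$ orders $\sigma(t)$. Each node has one or two ports.

**Lemma B.6.** For an admissible shape of a part, $\Gamma$ embeds in $O(2)$ so that:

1. The stabilizer of each vertex, edge or ordered edge is trivial, is generated by a reflection, or equals $\Gamma$.
2. If $|\sigma|=2$, then $\Gamma$ is a subgroup of a Klein four-group. If also $|\Gamma|=4$, some reflection fixes $\sigma$ pointwise.

*Proof.* For a pinned shape $\Gamma$ is trivial, and for a cycle $|\Gamma|\le2$. Both claims are then immediate.

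Otherwise the torso is planar and 3-connected. By Mani (1971), it is the graph of a convex 3-polytope whose isometries induce all its automorphisms. Put the vertex centroid at the origin. The group $\Gamma$ fixes the barycenter $o\ne0$ of $\sigma$, and so acts faithfully on the plane $o^\perp$.

A point on the axis $\mathbb Ro$ has stabilizer $\Gamma$. Any other point has a trivial stabilizer or one generated by a reflection. Apply this to vertices and edge midpoints. The stabilizer of an ordered edge is the intersection of two vertex stabilizers. This proves (1).

If $\sigma$ is an edge, it does not lie on the axis, because the origin is interior. Its endpoints project to opposite nonzero vectors of $o^\perp$. The stabilizer of this pair in $O(2)$ is a Klein four-group containing the reflection that fixes both. ∎

The *objects* of a good instance are its nodes, ports and frames. From now on, matrices and functions on objects are defined simultaneously for all good instances. The *basic matrices* are the identities and the following $0/1$ matrices:

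- diagonal matrices selecting the nodes of a given shape or height;
- the incidences of a node with its parent, and of a port or frame with its node;
- $U_\gamma$, joining each frame $\lambda$ of shape $\Sigma$ to $\lambda\gamma$;
- $O_\iota$, joining a frame $\lambda$ of $t$ of shape $\Sigma$ to the port $(t,\lambda(\iota))$, if it exists;
- $D_\iota$, joining that frame to all ports $(s,\lambda(\iota))$ with $s$ a child of $t$.

Here $\iota$ is any tuple of one or two vertices of $\Sigma$. Let $\mathcal A$ consist of all linear combinations of products of basic matrices and their transposes.

**Lemma B.7.** Goodness is tame. Objects can be coded by 7-tuples so that the entries of all matrices in $\mathcal A$ form a tame family.

*Proof.* In each $\Sigma$, fix a base quadruple and give the vertices distinct *addresses* as follows.

- For a small shape, the base lists all vertices, and the address records equality with its entries.
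- For a planar shape, use harmonic coordinates on the base. Choose the base by Lemma B.5(1), or use any three distinct vertices if the torso is a cycle.
- For a pinned shape, use the $S$-coordinates together with the named vertices reachable in $T-S$. The base is arbitrary.

Given a node $t$ and a quadruple $q$ in it, apply the same recipe with $q$ as base, rejecting if a required named vertex is absent. The resulting addresses are tame. In particular, harmonic coordinates are entries of the inverse of the matrix with torso Laplacian rows at the non-boundary vertices of $t$ and identity rows elsewhere.

A frame taking the base to $q$ must preserve addresses, so it is unique. It exists exactly when matching equal addresses gives an isomorphism taking the base to $q$. This is determined by tame counts of vertices and pairs with prescribed addresses and relations. Hence existence of the frame, the condition $\lambda(i)=x$, and goodness are tame.

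Code an object by a code of its node followed by a quadruple. Use the image of the base for a frame, and pad by repetition for a port or node. The basic matrices are now tame, with value zero on invalid codes and on instances that are not good.

A sum over objects is a sum over codes, each weighted by the reciprocal of the number of codes of its object. This weight is tame. Lemma B.1(3) therefore bounds the width of all products by one constant. ∎

A function $f$ on objects of one kind is *observable* if $\mathcal A$ contains the matrix
$$\hat f(o,t)=f(o)\cdot[\,o\text{ belongs to }t\,].$$
For nodes, this is the diagonal matrix of $f$. Observable node functions thus form an algebra containing the constants, and multiplying by one of them preserves observability. If $f,f'$ are observables of one kind, then $t\mapsto\sum_{o\text{ of }t}f(o)f'(o)$ is observable, with matrix $\hat f^\top\hat f'$.

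**Lemma B.8.** Observable port functions form an algebra containing the constants.

*Proof.* The mean $\bar f(t)$ of an observable $f$ over the ports of $t$ is observable. A node has at most two ports, so $(f-\bar f)(f'-\bar f')$ is constant on them. It equals its own mean and is therefore observable. Expanding this product shows that $ff'$ is observable. ∎

### B.5 Step 4: Recovering isomorphism types

**Lemma B.9.** Suppose two vertex-colored cycles of the same length have, for every word of colors, equally many walks reading that word. Then they are isomorphic.

*Proof.* Lift a walk with $\ell\ge2$ vertices to the universal cover of the cycle. It factors uniquely into a surjective walk $[\ell]\to[\ell']$ on a path, with first step upward, followed by a non-backtracking walk with $\ell'$ vertices. We have $\ell'=\ell$ only when the first map is the identity.

So the number of walks reading $w$ equals the number of non-backtracking walks reading $w$, plus a linear combination of such numbers for shorter words. The coefficients do not depend on the cycle. By induction, the non-backtracking counts agree. A traversal of all vertices of the first cycle therefore has an equally colored counterpart in the second, which gives an isomorphism. ∎

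The *type* of a port $(t,p)$ is the isomorphism class of the following structure: the rooted subtree at $t$ with its bags, the colored graph induced on their union, and the tuple $p$. Let $e_\tau$ be the indicator of the ports of type $\tau$.

**Lemma B.10.** Every $e_\tau$ is observable.

*Proof.* We use induction on the height of $\tau$. Suppose a port $(t,p)$ of this height and a port $(t',p')$, possibly in another good instance, agree on all port observables. By Lemma B.8 and finiteness, it suffices to prove that their types agree.

The nodes $t,t'$ agree on all node observables. In particular they have the same height and the same shape $\Sigma$.

For each $\iota$ and each type $\rho$ of smaller height, define a *test* on frames of shape $\Sigma$:
$$f_{\iota,\rho}(\lambda)=\#\{\text{children }s:\ (s,\lambda(\iota))\text{ is a port of type }\rho\}.$$
It is observable, since its matrix is $D_\iota\hat e_\rho$ followed by the parent matrix. Translates of tests are tests, because $f_{\iota,\rho}(\lambda\gamma)=f_{\gamma\iota,\rho}(\lambda)$. We use two further facts.

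**(a)** If frames $\lambda,\lambda'$ agree on all tests, then ports corresponding under $\lambda'\lambda^{-1}$ have equal types. Indeed, match the children by their attachments and types, and glue their isomorphisms. This is valid because $\mathcal T$ is a tree decomposition.

**(b)** If $v$ is a frame observable, then $(s,q)\mapsto\sum_{\mu\text{ of }s:\ \mu(\iota)=q}v(\mu)$ is a port observable. Its matrix is $O_\iota^\top\hat v$.

If $\Sigma$ is small, choose a frame $\lambda$ of $t$ and put $\iota=\lambda^{-1}(p)$. The sum in (b) has at most one term. Applying (b) to $1$ and to all tests gives a frame $\lambda'$ of $t'$ with $\lambda'(\iota)=p'$ and the same tests. Now (a) applies.

Assume henceforth that $t$ is a part.

*Returning from a child.* Each child $s$ of a part is a vertex or a torso edge, and $\sigma(s)=s$. So $f=f_{\iota,\rho}$ takes values in $\{0,1\}$, and we need only consider vertices and ordered edges $\iota$.

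If all ports of a node with a port of type $\rho$ have the same type, let $\Delta\le\Gamma$ be the setwise stabilizer of $\iota$. Otherwise let $\Delta$ be its pointwise stabilizer. Then $f$ is invariant under $\Delta$, and
$$D_\iota\hat e_\rho\hat e_\rho^\top D_\iota^\top=\operatorname{diag}(f)\sum_{\gamma\in\Delta}U_\gamma\ \in\mathcal A.\tag{2}$$
Indeed, the entry at $(\lambda,\lambda\gamma)$ is $1$ exactly when $\lambda(\iota)$ and $\lambda\gamma(\iota)$ are ports of type $\rho$ of the same child.

Call the test *free* if $\Delta=1$. In that case $\operatorname{diag}(f)\in\mathcal A$. If $\Delta=\Gamma$, the test is constant on the frames of each node, and its value is a node observable. By Lemma B.6, in every other case $\Delta$ is generated by a reflection.

*Matching frames.* We show that some frames $\lambda$ of $t$ and $\lambda'$ of $t'$ agree on all tests.

Color each frame by the values of its free tests. The diagonal projection onto each color lies in $\mathcal A$, so the number of frames of that color is observable. If $\Gamma$ contains no reflection, this proves the assertion.

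Otherwise, choose reflections $s_0,s_1$ generating $\Gamma$, equal if $|\Gamma|=2$. Every reflection in $\Gamma$ is conjugate to one of them. Define an *$i$-wall* to be a pair of frames $\{\lambda,\lambda s_i\}$, tagged by $i$. Color it by $i$ and by the values of all tests with $\Delta=\langle s_i\rangle$. The incidence graph of the frames and walls of $t$ is a colored cycle $Z_t$ of length $2|\Gamma|$.

Put $\Pi_i=(U_1+U_{s_i})/2$. For each test $f$ used to color $i$-walls, $\operatorname{diag}(f)$ commutes with the projection $\Pi_i$. By (2), both $\operatorname{diag}(f)\Pi_i$ and $\operatorname{diag}(1-f)\Pi_i$ lie in $\mathcal A$. Taking products shows that $\mathcal A$ contains the matrix counting frame–wall–frame walks through any specified wall color.

Hence the number of frame-to-frame walks in $Z_t$ reading any given word is observable. A walk that starts or ends at a wall has exactly two extensions at that end, so the same holds for all words.

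By Lemma B.9, $Z_t$ and $Z_{t'}$ are isomorphic. The isomorphism commutes with $s_0$ and $s_1$, so on frames it has the form $\lambda\gamma\mapsto\lambda'\gamma$. It preserves the free tests and the wall tests, hence also their translates. Tests with $\Delta=\Gamma$ agree already. Thus it preserves every test.

*Matching ports.* Put $\iota=\lambda^{-1}(p)$. By (a), we are done if $\lambda'(\iota)=p'$, or if all ports of $t$ have the same type. Suppose neither holds. Let $\chi:\Gamma\to\{\pm1\}$ record whether an element reverses $\iota$. If $\chi$ is trivial, (b) with $v=1$ separates $(t,p)$ from $(t',p')$, a contradiction. So assume it is nontrivial.

By Lemma B.6, all characters of $\Gamma$ take values in $\{\pm1\}$. For a test $f$ and a character $\psi$, set
$$f^\psi(\mu)=\sum_{\gamma\in\Gamma}\psi(\gamma)f(\mu\gamma).$$
Let $\Psi$ consist of the nontrivial characters $\psi$ with $f^\psi(\lambda)\ne0$ for some test $f$. If $\gamma$ lies in all their kernels, Fourier inversion shows that $\lambda$ and $\lambda\gamma$ agree on all tests. Since the two ports of $t$ have different types, (a) forces $\chi(\gamma)=1$. Therefore $\chi$ lies in the group generated by $\Psi$.

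If $\chi\in\Psi$, choose $v=f^\chi$ with $v(\lambda)\ne0$.

Otherwise $|\Gamma|=4$, and $\Psi$ consists of the other two nontrivial characters. Lemma B.6(2) gives $\chi\ne\det$, so these are $\det$ and $\chi\det$. Choose tests $f_1,f_2$ witnessing them. The test $f_1$ is not invariant under any reflection, so it is free, as are its translates. Hence $\operatorname{diag}(f_1^{\det})\in\mathcal A$, and $v=f_1^{\det}f_2^{\chi\det}$ is observable.

In both cases $v$ is observable, $v(\mu\gamma)=\chi(\gamma)v(\mu)$, and $v(\lambda)=v(\lambda')\ne0$. The observable in (b) takes the value $|\Gamma|v(\lambda)/2$ at $(t,p)$ and its negative at $(t',p')$. This contradiction completes the induction. ∎

### B.6 Step 5: Identifying the graph

By Lemmas B.7 and B.10, the queries
$$q_\tau(H,\boldsymbol z)=\#\{r:\ (H,\boldsymbol z,r)\text{ is good and its root port has type }\tau\}$$
form a tame family. Let $q(H,\boldsymbol z)$ indicate that $\boldsymbol z$ has the same atomic type as $\boldsymbol z_G$ and that $q_\tau(H,\boldsymbol z)=q_\tau(G,\boldsymbol z_G)$ for all $\tau$. This query is tame too.

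The sum $\sum_{\boldsymbol z}q(H,\boldsymbol z)$ therefore has width at most $401g+c$ for an absolute constant $c$. It has no free variables, so it is a linear combination of homomorphism counts from graphs of pathwidth at most $401g+c$.

This sum is positive for $G$. If $G\equiv_{401g+c}H$, then $q(H,\boldsymbol z)=1$ for some $\boldsymbol z$. The numbers $q_\tau(H,\boldsymbol z)$ add up to $n-|Y|$, so they account for every undeleted vertex. After deleting the first $|Y|$ named vertices, $G$ and $H$ thus have the same multiset of colored components. The colors record adjacency to the deleted vertices, and $\mathsf{atp}(\boldsymbol z)$ records the edges among them. Hence $G\cong H$.

The spectral statement follows from Proposition 2.2(2). ∎

## C Proof of Proposition 2.2

Both hypotheses in (1) and (2) force equal numbers of vertices. Let $B_\theta(\boldsymbol u,\boldsymbol v)=[\mathsf{atp}(\boldsymbol u,\boldsymbol v)=\theta]$, and let $\mathcal B$ be the span of these matrices. Then $M_W=\sum_\theta W_\theta\otimes B_\theta$.

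(1) The matrices $B_\theta$ have width $0$. By Lemma B.1, traces of their products have width at most $3k$. So $G\equiv_{3k-1}H$ implies that all powers of $M_W$ have equal traces.

(2) Take $C_1,\dots,C_\ell\in\mathcal B$ with $\ell\ge3$. Using matrix units $E_{ij}$ with indices modulo $\ell$, define
$$M_W=\sum_{j=1}^\ell x_j\big(E_{j,j+1}\otimes C_j+E_{j+1,j}\otimes C_j^\top\big).$$
The coefficient of $x_1\cdots x_\ell$ in $\operatorname{tr}M_W^\ell$ is $2\ell\operatorname{tr}(C_1\cdots C_\ell)$. Since $I\in\mathcal B$, two graphs are $k$-cospectral exactly when all products from $\mathcal B$ have equal traces.

Now sweep a path decomposition of $F$, holding the current bag in $k$ registers. Loading a vertex is the matrix that changes one coordinate arbitrarily, and checking an edge is a diagonal matrix. Both lie in $\mathcal B$, as does the all-ones matrix $J$. The trace of $J$ times the sweep equals $n^k\hom(F,G)$.

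(3) Evaluate products on $G$ and $H$ simultaneously. Their span has dimension at most $2n^{2k}$, so products of length $\ell=2n^{2k}+1$ span it. If $G,H$ are not $k$-cospectral, the construction in (2) shows that
$$\operatorname{tr}M_W(G)^\ell-\operatorname{tr}M_W(H)^\ell$$
is a nonzero polynomial in the free entries of an $\ell$-channel weighting. The product of these polynomials over all such pairs has degree at most $\ell2^{n^2}$. It is therefore nonzero at some integer point with coordinates between $0$ and $\ell2^{n^2}$. ∎

## D Proof of Theorem 3.2

Let $X$ be a connected rooted graph, let $Q$ be connected, and let $Q_0\subseteq V_Q$. Write $h_X(Q,Q_0)$ for the number of homomorphisms $Q\to X$ that avoid the root and send $Q_0$ to its neighbors. Write $X\approx_dY$ if $h_X$ and $h_Y$ agree whenever $Q$ has pathwidth less than $d$. For $d=0$ this condition is vacuous.

Splitting a homomorphism according to the preimage of the root shows that $X\approx_dY$ implies $X\equiv_{d-1}Y$. Let $XY$ be obtained by identifying the two roots. Then $h_{XY}=h_X+h_Y$.

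A *gadget* consists of:

- a 2-connected graph $J$ with root $z$;
- a group $\Gamma$ of automorphisms fixing $z$;
- a $\Gamma$-invariant set $\Omega\not\ni z$ of vertices, called *slots*;
- a permutation $\pi$ of $\Omega$ preserving every $\Gamma$-orbit on $\Omega^2$.

If $\kappa$ assigns a rooted graph to each slot, let $J_\kappa$ be obtained by attaching these graphs at their slots.

**Lemma D.1.** If the graphs $\kappa(\omega)$ are pairwise $\approx_d$-equivalent, then $J_\kappa\approx_{d+1}J_{\kappa\circ\pi}$.

*Proof.* Fix $(Q,Q_0)$ and a path decomposition of $Q$ with bags of size at most $d+1$. Group the homomorphisms by the set $U$ of vertices mapped outside $J$.

Each component $D$ of $Q[U]$ maps into the graph attached at one slot $\omega_D$, and $N(D)$ maps to that slot. Given the slot, there are $h_{\kappa(\omega_D)}(D,D_0)$ choices, where $D_0$ consists of the vertices with a neighbor outside $D$. This number is independent of the attached graph unless $D$ has pathwidth at least $d$. Call such components *heavy*.

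Every heavy component contains an entire bag of size $d+1$. Delete all heavy components. Each remaining component is adjacent to at most two of them. Otherwise, order three adjacent heavy components by their bags. The outer two would be connected without meeting the middle bag, which is impossible.

Fix the slots of the heavy components and sum over all other choices. The result factors over the remaining components. Each factor is a $\Gamma$-invariant function of at most two slots, and is the same for $\kappa$ and $\kappa\circ\pi$. Each factor is therefore invariant under $\pi$. Applying $\pi$ to all heavy slots proves that the two counts agree. ∎

Given non-isomorphic rooted graphs $X\approx_dY$, either gadget below produces a non-isomorphic $\approx_{d+1}$-equivalent pair. To check non-isomorphism, note that a rooted isomorphism preserves $J$, the unique block containing $z$. It also preserves the rooted type attached at each vertex.

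**No $K_{3,3}$ minor.** Take $K_5$ on $z,1,2,3,4$ and subdivide once each edge avoiding $z$. The six new vertices are the slots, and $\Gamma=S_4$. The orbits on pairs are equal, adjacent and opposite edges of $K_4$. Let $\pi$ exchange opposite edges.

Let $\kappa$ put $X$ on the three edges at vertex $1$, and $Y$ on the triangle $234$. Then $\kappa\circ\pi$ puts $X$ on the triangle. No automorphism takes a star to a triangle, so the results are non-isomorphic. A subdivision of $K_5$ has no $K_{3,3}$ minor.

**Treewidth three.** Join $z$ to $x_1,x_2,x_3$, and add vertices $p_+,p_-$. For each ordered pair $i\ne j$, add a path $x_iu_{ij}v_{ij}x_j$. Join $u_{ij}$ to $p_+$ if $j\equiv i+1\pmod3$, and to $p_-$ otherwise. Eliminating the $v_{ij}$, then the $u_{ij}$, then $p_+,p_-,z$ shows that the treewidth is at most three.

The group $\Gamma=S_3$ permutes the indices, with odd permutations exchanging $p_+$ and $p_-$. The slots are $x_1,x_2,x_3,p_+,p_-$. The group is transitive on pairs $(x_i,p_\pm)$, so we may let $\pi$ exchange $p_+$ and $p_-$ while fixing the $x_i$.

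Attach the pairwise non-isomorphic graphs $XX,XY,YY$ at $x_1,x_2,x_3$. Attach $XX$ at $p_+$ and $YY$ at $p_-$. A rooted isomorphism $J_\kappa\to J_{\kappa\circ\pi}$ would fix each $x_i$. It would then fix each path $x_iu_{ij}v_{ij}x_j$, which is identified by its ends and its internal degrees $(3,2)$ in $J$. It would therefore fix $p_+$, a contradiction.

Start from $K_1\approx_0K_2$ and apply either gadget $d$ times. The resulting graphs have $O(10^d)$ vertices. Attach equally many leaves to both roots, enough to make each root the unique vertex of maximum degree. This preserves $\approx_d$ and makes the graphs non-isomorphic without their roots.

Both classes are closed under gluing at a vertex, so they contain the resulting graphs. The spectral lower bound follows from Proposition 2.2(1). ∎

## E Proof of Proposition 3.7

At every depth, replacing spectral pair features by the walk counts $(A^j(x,y))_j$ leaves the distinguishing power unchanged (Arvind et al., 2024; Gai et al., 2025).

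By Schwenk (1973), there are non-isomorphic rooted trees $X_0,Y_0$ of equal size with the same numbers of closed walks at their roots. Writing $(X,Y)$ for a new root with children $X,Y$, define
$$X_{i+1}=((X_i,X_i),(Y_i,Y_i)),\qquad Y_{i+1}=((X_i,Y_i),(X_i,Y_i)).$$
By induction these rooted trees are non-isomorphic. Their roots are their unique centroids, so they are also non-isomorphic as trees.

Both $X_{d+1}$ and $Y_{d+1}$ consist of the same binary skeleton with copies of $X_0,Y_0$ at its leaves. Define the *$i$-label* of a vertex inside a designated copy of $X_i$ or $Y_i$ to be the kind of that copy and its position in it. For any other vertex, use its height in the skeleton.

Excursions into $X_0$ and $Y_0$ have the same length generating function. Hence the walk counts between $x$ and $y$ depend only on their $0$-labels and the height of their lowest common ancestor in the skeleton.

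We claim that for $i\le d$, the color after $i$ iterations is one function of the $i$-label, common to both trees. For the induction step, $X_{i+1}$ and $Y_{i+1}$ have the same multiset of $i$-labels. A copy not containing $x$ therefore contributes the same multiset to the update at $x$, whichever kind it is. All other contributions are determined by the $(i+1)$-label of $x$. This proves the claim.

The two trees have the same multiset of $d$-labels, so $d$ iterations do not distinguish them. ∎
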